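# On Ordinal VC-Dimension and Prediction in Probabilistic and Quantum Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan proved that ordinal VC-dimension is the optimal ordinal mistake bound for prediction, provided that the data are closed under boolean operators and every world makes every datum true or false. We show that the connection depends neither on two truth values nor on classical logic. Take as worlds an arbitrary set of probability distributions, or of states of a quantum system of any dimension. Take as data all events, or all yes/no measurements.

If the ordinal VC-dimension at scale $\gamma-\delta$ is $\lambda+d$, with $\lambda$ zero or a limit ordinal and $d$ finite, then the predictive complexity at scale $\gamma$ is at most $\lambda+O((d+\log(2/\delta))/\delta^2)$. The finite term is optimal up to a constant factor, and $\delta$ cannot be zero. In particular, a class of quantum states is learnable online iff it is PAC-learnable, with a mistake bound linear in its fat-shattering dimension and independent of the size of the system. We also characterize identification in the limit for compact classes, and bound the regret over $n$ rounds in terms of ordinary Rademacher complexity, losing a factor $O(\sqrt{\log n})$.

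**Keywords:** Inductive inference, ordinal VC-dimension, predictive complexity, fat-shattering, quantum states.

## 1 Introduction

Learning from random examples is governed by the VC-dimension, which counts questions that are fixed in advance. Prediction against an adversary is governed by the Littlestone dimension [16] and its ordinal extensions [9, 17], which count questions that may depend on earlier answers. The two can be as far apart as possible: thresholds on the line have VC-dimension 1 and admit no ordinal mistake bound. Martin, Sharma and Stephan [17] found that a condition on the data alone removes the gap. When the data are closed under boolean operators, the two ordinals are equal, whatever the class of worlds. They proposed to look for such connections in more realistic paradigms. Their proof cuts the worlds into cells and combines, in one formula, a different question for each cell. This cannot be done when a world only assigns probabilities to the data, since different worlds may then have the same support. For quantum worlds there is the further obstacle that two data need not be jointly measurable.

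We show that the connection survives both changes. Let $\mathrm{VC}_\gamma$ and $\mathrm{PC}_\gamma$ be the ordinal VC-dimension and the predictive complexity when probabilities have to be told apart across a gap $\gamma$. Our main result, Proposition 15, states that for every set of states of every unital C\*-algebra,

$$\mathrm{VC}_{\gamma-\delta}=\lambda+d\quad\Longrightarrow\quad \mathrm{VC}_\gamma\le \mathrm{PC}_\gamma\le\lambda+\left\lceil C\,\frac{d+\ln(2/\delta)}{\delta^2}\right\rceil ,$$

where $C$ is an absolute constant. Thus, outside a countable set of scales, the two ordinals differ by a natural number at most. As in [17], no computability condition is imposed on learners.

The case $\lambda=0$ bears on a well studied problem. Aaronson [1] bounded the fat-shattering dimension of the class of all states of $m$ qubits by $O(m/\gamma^2)$, and Aaronson, Chen, Hazan, Kale and Nayak [2] obtained the same bound for online mistakes. For subclasses, Arunachalam, Quek and Smolin [6] bounded the mistakes in terms of Holevo information, which can be arbitrarily large when $\mathrm{VC}_{\gamma/2}=0$. Our result shows that the agreement between [1] and [2] holds for every subclass, with the dimension of the subclass in place of $m$.

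The closest earlier work belongs to Banach space theory. Theorems of Akemann [4], Jarchow [14] and Pfitzner [19] on weak compactness can be combined to show that if one of our dimensions is finite at all scales, then so is the other. Measures of weak noncompactness in this setting are compared in [13]. Rosenthal [23] and Bourgain [8] studied operators on spaces of continuous functions whose Szlenk index is undefined or large. The dentability index, a close relative of predictive complexity, has been computed for the whole dual ball of such spaces [10] and of C\*-algebras [11]. These results do not bound one dimension of an arbitrary class by the other, and we know of no published bound of that kind, either finite or transfinite.

Section 2 fixes the setting and recalls the facts we use. Section 3 defines the complexity measures. Section 4 proves the main result, shows that it is sharp, and then treats identification in the limit and regret. Section 5 concludes.

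## 2 Background

Every ordinal is uniquely of the form $\lambda+d$ with $\lambda=\omega\times\alpha$ and $d\in\mathbb N$. We call $\lambda$ its *limit part* and $d$ its *finite part*. An undefined complexity is written $\infty$ and lies above all ordinals. A complexity is *finite* if it is below $\omega$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

We denote by $\mathcal A$ a unital C\*-algebra, and identify scalars with multiples of its unit. Little is lost by thinking of $\mathcal A$ as an algebra of matrices. A *test* is an $E\in\mathcal A$ with $0\le E\le1$. A *state* is a positive linear functional $\rho$ with $\rho(1)=1$, and $\rho(E)$ is the probability that $\rho$ passes $E$. Unless the norm is mentioned, states carry the topology of pointwise convergence, in which they form a compact set. A bounded self-adjoint functional has a Jordan decomposition $\varphi=\varphi_+-\varphi_-$, and $\|\varphi_+\|$ is the supremum of $\varphi$ over all tests. For $\theta>0$, the function $x/(x+\theta)$ is operator monotone and operator concave on $[0,\infty)$.

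We use the noncommutative spaces $L_p$ of the von Neumann algebra $\mathcal A^{**}$ [20]. For matrices these are the Schatten classes. Positive functionals on $\mathcal A$ are identified with the positive members of $L_1$, and $\rho(A)=\langle\rho^{1/2},A\rho^{1/2}\rangle$ in the Hilbert space $L_2$. Hölder's inequality holds, the norms are monotone on positive elements, and $0\le a\le b$ implies $a^s\le b^s$ for $0<s\le1$. Two further facts are needed.

**(B1)** If $\rho,\sigma,\psi$ are positive functionals and $\rho\le\sigma+\psi$, then $\rho^{1/2}=X+Y$ for some $X,Y\in L_2$ with $XX^*\le\sigma$ and $\|Y\|_2^2\le\|\psi\|$.

This is a form of Douglas's lemma [12]. Put $g=\sigma+\psi$. Every positive $a\le g$ satisfies $a^{1/2}=g^{1/2}w_a$ for a contraction $w_a\in\mathcal A^{**}$ with range in the support of $g$. That support equals $w_\sigma w_\sigma^*+w_\psi w_\psi^*$, so one can take $X=\sigma^{1/2}w_\sigma^*w_\rho$ and $Y=\psi^{1/2}w_\psi^*w_\rho$.

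Throughout, $\epsilon_1,\epsilon_2,\ldots$ are independent uniform signs. A *signed sum of length $n$* is a random element $Z=\sum_{t\le n}\epsilon_tH_t$, where $H_t\in\mathcal A$ is self-adjoint, has norm at most 1, and is a function of $\epsilon_1,\ldots,\epsilon_{t-1}$.

**(B2)** For such a $Z$, a positive functional $\sigma$ and $2<p<\infty$,
$$\big(\mathbb E\|Z\sigma^{1/p}\|_p^p\big)^{1/p}\le\sqrt{pn}\,\|\sigma\|^{1/p}.$$

This follows from the inequality $\|\sum_t d_t\|_p^2\le(p-1)\sum_t\|d_t\|_p^2$ for noncommutative martingale differences, due to Ricard and Xu [22, Corollary 3] and extending [7]. It is applied in the algebra of $\mathcal A^{**}$-valued functions of the signs.

A *paradigm* is a triple $(\mathcal A,\mathcal D,\mathcal W)$, where $\mathcal D$ is a nonempty set of tests, the *data*, and $\mathcal W$ is a nonempty set of states, the *worlds*. The role of boolean closure is played by the following condition. We call $\mathcal D$ *rich* if for all tests $B$ and all $\theta\in(0,1)$, there is $E\in\mathcal D$ with
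$$B-\theta\le E\le B/\theta+\theta.$$

The set of all tests is rich, and so are the following sets.

- Any set of sentences closed under boolean operators. A sentence is viewed as its indicator function on the complete theories, and $\mathcal A$ is generated by these functions. The states are the finitely additive probability assignments. Structures give the states with values in $\{0,1\}$, and hence the boolean-closed paradigms of [17].
- The set of all projections on a Hilbert space, or in any von Neumann algebra.
- The set of projections that act on finitely many qubits of an infinite chain, in the algebra they generate.

Indeed, in each case a test $B$ lies within any $\zeta>0$ of a test $B'$ whose spectral projections belong to $\mathcal D$. For small $\zeta$, the spectral projection of $B'$ for $(\theta-\zeta,\infty)$ is as required.

If $\mathcal D$ is rich, then for every bounded self-adjoint functional $\varphi$,
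$$\sup_{E\in\mathcal D}\varphi(E)=\|\varphi_+\|.\tag{1}$$
To see this, choose a test $B$ with $\varphi(B)>\|\varphi_+\|-\theta^2$. Then $\varphi_-(B)<\theta^2$, and the associated $E$ satisfies $\varphi(E)\ge\|\varphi_+\|-\theta^2-\theta-\theta\|\varphi\|$. By the Hahn–Banach theorem, (1) implies that the convex hull of $\mathcal D$ is norm dense in the set of tests.

## 3 The complexity measures

Fix a paradigm and a scale $\gamma\in(0,1)$. Since worlds assign probabilities to data, a question has to come with a threshold.

**Definition 1.** A *question* is a pair $q=(E,r)\in\mathcal D\times\mathbb R$. At scale $\gamma$, a state $\rho$ is *low* on $q$ if $\rho(E)<r$, and *high* on $q$ if $\rho(E)>r+\gamma$. The low and the high members of a set $U$ of states form the two *sides* of $q$ in $U$. A finite set $S$ of questions has $2^{|S|}$ *cells*, each consisting of the states that are high on a given subset of $S$ and low on the rest. We say that $U$ *shatters* $S$ if it meets every cell of $S$.

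Cells are open, so $U$ and its closure shatter the same sets.

**Definition 2.** For nonempty $U$, write $\mathrm{rk}_U(S)\ge\alpha$ if $U$ shatters $S$ and, for all $\beta<\alpha$, some finite proper superset $S'$ of $S$ satisfies $\mathrm{rk}_U(S')\ge\beta$. The *VC-dimension* $\mathrm{VC}_\gamma(U)$ is the largest $\alpha$ with $\mathrm{rk}_U(\emptyset)\ge\alpha$, and is $\infty$ if there is no largest one.

**Definition 3.** Write $\mathrm{PC}_\gamma(U)\ge\alpha$ if $U$ is nonempty and, for all $\beta<\alpha$, there is a question both of whose sides $V$ in $U$ satisfy $\mathrm{PC}_\gamma(V)\ge\beta$. The *predictive complexity* $\mathrm{PC}_\gamma(U)$ is the largest such $\alpha$. It is $\infty$ if all ordinals qualify, and $-1$ if $U$ is empty.

Thus $\mathrm{PC}_\gamma(U)\le\alpha$ iff every question has a side of complexity below $\alpha$. This describes a game. An adversary presents questions, and a predictor answers "high" or "low". The adversary may declare an answer wrong, as long as some world lies on the opposite side of all answers declared wrong. Each such mistake obliges the predictor to decrease an ordinal counter. The least sufficient initial value is $\mathrm{PC}_\gamma(\mathcal W)$, achieved by always choosing the side of larger complexity among the remaining worlds.

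When the worlds are structures, these are the two ordinals of [17], whatever $\gamma$ is. When they are finite, they are the fat-shattering dimension [15] and the sequential fat-shattering dimension [21] of the functions $E\mapsto\rho(E)$, for the margin $\gamma/2$ and with strict inequalities. Both are nondecreasing in $U$ and nonincreasing in $\gamma$.

**Property 4.** *For all nonempty $U$, $\mathrm{VC}_\gamma(U)\le\mathrm{PC}_\gamma(U)$.*

*Proof.* We show by induction that $\mathrm{rk}_U(S)\ge\alpha$ implies $\mathrm{PC}_\gamma(U\cap O)\ge\alpha$ for every cell $O$ of $S$. Given $\beta<\alpha$, choose $S'\supset S$ with $\mathrm{rk}_U(S')\ge\beta$, and choose $q\in S'\setminus S$. Each side of $q$ in $U\cap O$ contains the intersection of $U$ with a cell of $S'$, so has complexity at least $\beta$. ∎

The next notion adapts identification in the limit from informants.

**Definition 5.** Suppose that $\mathcal D$ is countable. An *environment* for $\rho$ enumerates the true statements of the forms $\rho(E)<r$ and $\rho(E)>r$, with $E\in\mathcal D$ and $r$ rational. An *identifier* maps finite sequences of statements to real functions on $\mathcal D$. It *succeeds with precision $\gamma$* if, on every environment for every $\rho\in\mathcal W$, its output is eventually a fixed function $h$ with $|h(E)-\rho(E)|\le\gamma$ for all $E\in\mathcal D$.

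The last two measures concern outcomes that need not agree with any world.

**Definition 6.** Consider the quantity
$$\mathbb E\sup_{\rho\in\mathcal W}\sum_{t\le n}\epsilon_t\rho(E_t).$$
Its supremum over fixed $E_1,\ldots,E_n\in\mathcal D$ is the *Rademacher complexity* $R_n$. Its supremum when $E_t\in\mathcal D$ may depend on $\epsilon_1,\ldots,\epsilon_{t-1}$ is the *sequential Rademacher complexity* $S_n$.

Clearly $R_n\le S_n$. Up to constant factors, $R_n/n$ is the usual bound on the excess risk after $n$ independent examples, and $S_n$ is the minimax regret over $n$ adversarial rounds with absolute loss [21]. The quantity above is convex and norm continuous in each test. So if $\mathcal D$ is rich, both suprema may be taken over all tests.

## 4 Relationships between the measures

We compare both dimensions with a third quantity. It is a variant of the one-shot capacities of quantum information theory [18, 26], and is large when the worlds can pass many tests that hardly overlap. Fix $\eta\in(0,1)$.

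**Notation 7.** *Given a set $U$ of states, let $\mathcal T(U)$ be the set of all tests $T$ such that $\rho(T)>\eta$ for some $\rho\in U$. The capacity of a nonempty $U$ is*
$$\mathrm{cap}(U)=1\big/\inf\{\|A\|:A\in\operatorname{conv}\mathcal T(U)\}\in[1,\infty].$$
*The capacity of $\emptyset$ is $0$.*

**Property 8.** *A finite union of sets of finite capacity has finite capacity. If $\mathrm{cap}(U)=M<\infty$, there is a positive functional $\sigma$ of norm $M$ such that $\|(\rho-\sigma)_+\|\le\eta$ for all $\rho\in U$.*

*Proof.* Let $U$ be nonempty, of capacity $M<\infty$. The sum of $\operatorname{conv}\mathcal T(U)$ and the positive cone is convex and misses the open ball of radius $1/M$. By the Hahn–Banach theorem, some self-adjoint functional $\sigma$ of norm $M$ is at least 1 on that sum. Being bounded below on the cone, $\sigma$ is positive. For $\rho\in U$ and a test $T$, either $\rho(T)\le\eta$ or $\sigma(T)\ge1$. In both cases $(\rho-\sigma)(T)\le\eta$, which proves the second claim.

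Conversely, a positive $\sigma$ that is at least 1 on $\mathcal T(U)$ shows that $\mathrm{cap}(U)\le\|\sigma\|$. Adding such functionals proves the first claim. ∎

The following estimate will be used for mistakes and again for regret.

**Lemma 9.** *Let $Z$ be a signed sum of length $n$, let $\sigma$ be a positive functional, and let $2<p<\infty$. Let $Y,Y'\in L_2$ be functions of the signs such that $(Y-Y')(Y-Y')^*\le\sigma$ always holds. With $s=\|Y\|_2+\|Y'\|_2$,*
$$\mathbb E\big[\langle Y,ZY\rangle-\langle Y',ZY'\rangle\big]\le\sqrt{pn}\,\|\sigma\|^{1/p}\,(\mathbb E s^2)^{1-1/p}.$$

*Proof.* Put $X=Y-Y'$ and $a=XX^*$. The expression in brackets equals $\operatorname{Re}\langle Y+Y',ZX\rangle$, so is at most $s\|ZX\|_2$. By Hölder's inequality,
$$\|ZX\|_2=\|Za^{1/p}a^{1/2-1/p}\|_2\le\|Za^{1/p}\|_p\,\|X\|_2^{1-2/p}.$$
Since $a^{2/p}\le\sigma^{2/p}$,
$$\|Za^{1/p}\|_p^2=\|Za^{2/p}Z\|_{p/2}\le\|Z\sigma^{2/p}Z\|_{p/2}=\|Z\sigma^{1/p}\|_p^2.$$
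So the expression in brackets is at most $s^{2-2/p}\|Z\sigma^{1/p}\|_p$. Take expectations, and apply Hölder's inequality and (B2). ∎

Small capacity makes prediction easy at all scales above $\eta$.

**Lemma 10.** *If $U$ is nonempty, $\mathrm{cap}(U)=M<\infty$ and $\eta<\gamma<1$, then*
$$\mathrm{PC}_\gamma(U)\le120\,(3+\ln M)/(\gamma-\eta)^2.$$

*Proof.* Suppose that $\mathrm{PC}_\gamma(U)\ge n$, with $n$ a positive integer. Then there are questions $(E_t,r_t)$, $t\le n$, depending on $\epsilon_1,\ldots,\epsilon_{t-1}$, and a state $\rho\in U$, depending on all $n$ signs, such that $\rho$ is high on $(E_t,r_t)$ if $\epsilon_t=1$ and low otherwise. With $H_t=2E_t-1$, this reads
$$\epsilon_t\rho(H_t)>\gamma+\epsilon_t(2r_t+\gamma-1).$$
The last term has mean zero, so $Z=\sum_t\epsilon_tH_t$ satisfies $\mathbb E\rho(Z)\ge\gamma n$.

Take $\sigma$ from Property 8. As $\rho\le\sigma+(\rho-\sigma)_+$, (B1) gives $\rho^{1/2}=X+Y$ with $XX^*\le\sigma$ and $\|Y\|_2^2\le\eta$. In particular, $\langle Y,ZY\rangle\le\eta n$. Apply Lemma 9 to $\rho^{1/2}$ and $Y$ with $p=3+\ln M$. Since $s\le2$ and $M^{1/p}\le e$, we obtain $(\gamma-\eta)n\le4e\sqrt{pn}$. The claim follows because $16e^2<120$. ∎

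Large capacity produces shattered sets at all scales below $\eta$. The next lemma, proved by Shannon's method of random coding, replaces the definition by cases in [17]. It is essential that the states can be drawn from different sets $U_i$.

**Lemma 11.** *Suppose that $\mathcal D$ is rich and $0<\theta<\eta/4$. Let $U_1,\ldots,U_N$ be sets of states, each of capacity greater than $N^2/\theta^3$. There are $\rho_i\in U_i$ such that for every $J\subseteq\{1,\ldots,N\}$, some question makes $\rho_i$ high for all $i\in J$ and low for all $i\notin J$, at scale $\eta-4\theta$.*

*Proof.* For each $i$ there is a random pair $(\rho_i,T_i)$, with finitely many values, such that $\rho_i\in U_i$, $T_i$ is a test, $\rho_i(T_i)>\eta$, and $\|\mathbb ET_i\|<\theta^3/N^2$. Draw these pairs independently. Then $\sum_{i\ne j}\rho_i(T_j)$ has mean below $\theta^3$. Fix an outcome in which it is below $\theta^3$.

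Given $J$, put $A=\sum_{j\in J}T_j$ and $B=A(A+\theta)^{-1}$. Then $B$ is a test and $B\le A/\theta$. For $i\in J$, operator monotonicity gives $B\ge T_i(T_i+\theta)^{-1}\ge T_i-\theta$. By richness, some $E\in\mathcal D$ satisfies $E\le A/\theta^2+\theta$, and $E\ge T_i-2\theta$ for all $i\in J$. Hence $\rho_i(E)>\eta-2\theta$ for $i\in J$, and $\rho_i(E)<2\theta$ for $i\notin J$. The question $(E,2\theta)$ is as required. ∎

To pass to infinite ordinals, we use a derivation in the manner of Cantor and Bendixson. It removes open sets of finite capacity instead of isolated points.

**Definition 12.** Given a closed set $L$ of states, let $L'$ be the set of $\rho\in L$ such that $\mathrm{cap}(L\cap O)=\infty$ for all open sets $O$ containing $\rho$. Put $L^{(0)}=L$ and $L^{(\alpha+1)}=(L^{(\alpha)})'$, and take intersections at limit ordinals. If $L$ is nonempty and some $L^{(\beta)}$ is empty, the *height* of $L$ is the largest $\alpha$ with $L^{(\alpha)}\ne\emptyset$.

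The sets $L^{(\alpha)}$ are closed and monotone in $L$. The largest $\alpha$ exists by compactness.

**Lemma 13.** *Suppose that $\mathcal D$ is rich and $0<\theta<\eta/4$, and work at scale $\eta-4\theta$. Let $L$ be the closure of $\mathcal W$. If $L^{(\alpha)}$ shatters $S$, then $\mathrm{rk}_{\mathcal W}(S)\ge\omega\times\alpha$. Consequently, $\mathrm{VC}_{\eta-4\theta}(\mathcal W)\ge\omega\times\alpha+|S|$.*

*Proof.* Subsets of shattered sets are shattered, and deleting a question raises the rank by at least one. So the second claim follows from the first, which we prove by induction on $\alpha$. For $\alpha=0$, it holds because $\mathcal W$ and $L$ shatter the same sets.

Let $\beta<\alpha$ and $m\in\mathbb N$ be given. Every cell $O$ of $S$ is open and meets $L^{(\beta+1)}$, so $L^{(\beta)}\cap O$ has infinite capacity. Apply Lemma 11 to the sets $U_{O,y}=L^{(\beta)}\cap O$, indexed by the cells $O$ of $S$ and the strings $y\in\{0,1\}^m$. For $t\le m$, let $q_t$ be the question associated with $J=\{(O,y):y_t=1\}$.

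The chosen states realize all patterns on $S,q_1,\ldots,q_m$. Hence the $q_t$ are distinct and outside $S$, and $L^{(\beta)}$ shatters $S\cup\{q_1,\ldots,q_m\}$. By induction this set has rank at least $\omega\times\beta$, so $S$ has rank at least $\omega\times\beta+m$. The supremum of these ordinals over $\beta$ and $m$ is $\omega\times\alpha$. ∎

**Lemma 14.** *Let $\eta<\gamma'<\gamma<1$, and let $L$ be a closed set of height $\alpha$. Then $k=\mathrm{PC}_{\gamma'}(L^{(\alpha)})$ is finite, and $\mathrm{PC}_\gamma(L)\le\omega\times\alpha+k$.*

*Proof.* Since $L^{(\alpha+1)}$ is empty, the compact set $L^{(\alpha)}$ is a finite union of sets of finite capacity. By Property 8 and Lemma 10, $k$ is finite.

We prove the inequality by induction on $(\alpha,k)$, ordered lexicographically. The sides of a question $(E,r)$ at scale $\gamma$ are contained in the closed sets
$$L_0=\{\rho\in L:\rho(E)\le r\},\qquad L_1=\{\rho\in L:\rho(E)\ge r+\gamma\}.$$
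At scale $\gamma'$, the question $(E,r+(\gamma-\gamma')/2)$ makes all of $L_0$ low and all of $L_1$ high. So $\mathrm{PC}_{\gamma'}(L^{(\alpha)}\cap L_i)<k$ for some $i$.

As $L_i^{(\alpha)}\subseteq L^{(\alpha)}\cap L_i$, the set $L_i$ is empty, or has height below $\alpha$, or has height $\alpha$ with a smaller value of $k$. By induction, $\mathrm{PC}_\gamma(L_i)<\omega\times\alpha+k$ in all three cases. Thus every question has a side of complexity below $\omega\times\alpha+k$. ∎

The main result now follows. It makes no assumption on $\mathcal W$.

**Proposition 15.** *There is an absolute constant $C$ with the following property. Let $(\mathcal A,\mathcal D,\mathcal W)$ be a paradigm with $\mathcal D$ rich, and let $0<\delta<\gamma<1$. If $\mathrm{VC}_{\gamma-\delta}(\mathcal W)$ is defined, with limit part $\lambda$ and finite part $d$, then*
$$\mathrm{VC}_\gamma(\mathcal W)\le\mathrm{PC}_\gamma(\mathcal W)\le\lambda+\left\lceil C\,\frac{d+\ln(2/\delta)}{\delta^2}\right\rceil.$$

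*Proof.* The first inequality is Property 4. Put $\eta=\gamma-\delta/2$, $\theta=\delta/8$ and $\gamma'=\gamma-\delta/4$, so that $\eta-4\theta=\gamma-\delta$. Let $L$ be the closure of $\mathcal W$. By Lemma 13 with $S=\emptyset$, the set $L$ has a height $\alpha$, and $\omega\times\alpha\le\lambda$.

If $\omega\times\alpha<\lambda$, then Lemma 14 gives $\mathrm{PC}_\gamma(L)<\omega\times(\alpha+1)\le\lambda$.

Suppose that $\omega\times\alpha=\lambda$. If the capacity of $L^{(\alpha)}$ exceeded $4^{d+1}/\theta^3$, then Lemma 11, applied to $2^{d+1}$ copies of $L^{(\alpha)}$, would give $d+1$ questions shattered by $L^{(\alpha)}$. Lemma 13 would then yield $\mathrm{VC}_{\gamma-\delta}(\mathcal W)\ge\lambda+d+1$, which is false. So the capacity is at most $4^{d+1}/\theta^3$, and by Lemma 10,
$$\mathrm{PC}_{\gamma'}(L^{(\alpha)})\le1920\,\big(3+(d+1)\ln4+3\ln(8/\delta)\big)/\delta^2.$$
Lemma 14 completes the proof. ∎

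**Corollary 16.** *Suppose that $\mathcal D$ is rich.*

- *If $\mathrm{VC}_\gamma(\mathcal W)$ is finite, then $\mathrm{PC}_{\gamma'}(\mathcal W)$ is finite for all $\gamma'>\gamma$.*
- *For all but countably many $\gamma$, the complexities $\mathrm{VC}_\gamma(\mathcal W)$ and $\mathrm{PC}_\gamma(\mathcal W)$ are both undefined or have the same limit part.*

*Proof.* The first claim is the case $\lambda=0$. For the second, note that $\gamma\mapsto\mathrm{VC}_\gamma(\mathcal W)$ is nonincreasing with well-ordered range. So every $\gamma$ is the right end of an open interval on which this function is constant. Call $\gamma$ exceptional if that constant differs from the value at $\gamma$. These intervals contain no exceptional points, so those attached to exceptional points are pairwise disjoint, and there are only countably many. At any other $\gamma$, apply Property 4 and Proposition 15 with a small $\delta$. ∎

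Under the usual measurability conventions, a bounded class of functions is agnostically PAC-learnable iff its fat-shattering dimension is finite at all scales [5]. It is learnable online iff the same holds of the sequential dimension [21]. *The two properties therefore coincide for every class of distributions or quantum states.* Moreover, the critical scale above which the dimension is finite, which determines the best accuracy attainable from random examples (see [3]), is the same in both models.

For worlds that are structures, [17] gives exact equality. The next two results show that the losses in Proposition 15 are unavoidable as soon as worlds are probabilistic. First, $\delta$ cannot be zero.

**Example 17.** Add two isolated points $a,b$ to $\{0,1\}^{\mathbb N}$, and let the data be the clopen sets. For $x\in\{0,1\}^{\mathbb N}$, put $p(x)=\sum_{i\ge1}2x_i3^{-i}$. Let the world $\rho_x$ give mass $1/2$ to $x$, mass $p(x)/2$ to $a$, and the rest to $b$.

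At scale $1/2$, a question with two nonempty sides involves an event that contains exactly one of $a,b$. The values of $p$ on one side then all lie below those on the other. Two such questions produce at most three patterns, so $\mathrm{VC}_{1/2}(\mathcal W)\le1$.

On the other hand, given a finite string $v$, consider the event consisting of $a$ and the extensions of $v1$. It separates the worlds extending $v1$ from those extending $v0$ by at least $(1+3^{-|v|-1})/2$. Hence $\mathrm{PC}_{1/2}(\mathcal W)$ is undefined.

Second, the finite term has the right order in both $d$ and $\delta$.

**Proposition 18.** *Let $0<2\delta\le\gamma\le1/2$ and $n\ge1$. There is a class $\mathcal W$ of distributions on a finite set such that, with all events as data,*
$$\mathrm{PC}_\gamma(\mathcal W)\ge n\quad\text{and}\quad\mathrm{VC}_{\gamma-\delta}(\mathcal W)\le C\big(\delta^2n+\ln(1/\delta)\big).$$
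*So for all $n\ge\delta^{-2}\ln(1/\delta)$, this class attains the bound of Proposition 15 up to a constant factor.*

*Proof.* Put $a=\gamma-2\delta$ and $b=3\delta/(1-a)$, so that $b\le\min(1,6\delta)$. Let $\Omega_1=\{\pm1\}^n$. Let $\Omega_2$ be a cube with the uniform measure and one sign coordinate $z_v$ for each string $v$ of fewer than $n$ signs. For a string $x$ of at most $n$ signs, define the density
$$Q_x=\prod_{t\le|x|}\big(1+b\,x_t\,z_{x_1\ldots x_{t-1}}\big)$$
on $\Omega_2$. For $x\in\Omega_1$, the world $\rho_x$ lives on the disjoint union of $\Omega_1$ and $\Omega_2$. It gives mass $a$ to $x$ and has density $(1-a)Q_x$ on $\Omega_2$.

Given $v$, consider the event consisting of $\{z_v=1\}$ and of the members of $\Omega_1$ that continue $v$ with $+1$. Its probability is $a+(1-a)(1+b)/2$ if $x$ continues $v$ with $+1$, and $(1-a)(1-b)/2$ if $x$ continues $v$ with $-1$. The difference is $\gamma+\delta$, so $\mathrm{PC}_\gamma(\mathcal W)\ge n$.

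Now suppose that $d\ge1$ questions are shattered at scale $\gamma-\delta$. Choose a witness in each cell, and list the $2^d$ witnesses lexicographically. Some question $(E,r)$ separates $N\ge(2^d-1)/d$ pairs of consecutive witnesses. Write each pair as $(x,x')$ with $\rho_x$ high, and let $G$ be the sum of the $N$ differences $Q_x-Q_{x'}$. Each difference has integral at least $\delta$ over $E\cap\Omega_2$, so $\|G\|_2\ge N\delta$.

The functions $D_v=bQ_vz_v$ are orthogonal, and $Q_x-1$ is a sum of terms $\pm D_v$ over the proper prefixes $v$ of $x$. The squared norms of these terms add up to $(1+b^2)^n-1\le e^{b^2n}$. The strings extending $v$ form an interval, so $D_v$ contributes to at most three of the differences. These come from the pair that enters the interval, the pair that crosses its middle, and the pair that leaves it. The coefficient of $D_v$ in $G$ is thus at most $1+2+1$ in absolute value. It vanishes unless $v$ is a prefix of one of the at most $2N$ strings involved. Therefore
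$$N^2\delta^2\le\|G\|_2^2\le32Ne^{b^2n}.$$
So $(2^d-1)/d\le32\,\delta^{-2}e^{36\delta^2n}$, which gives the bound on $d$. ∎

Infinite ordinals occur for familiar quantum classes.

**Example 19.** Take an infinite chain of qubits, with the local projections as data. Let $P_j$ be the projection onto the value 1 at site $j$. Let $\mathcal W_s$ be the closed set of states with $\sum_j\rho(P_j)\le s$, that is, with at most $s$ excitations on average. *If $s>0$ and $s/\gamma$ is not an integer, then $\mathrm{VC}_\gamma(\mathcal W_s)$ and $\mathrm{PC}_\gamma(\mathcal W_s)$ both have limit part $\omega\times\lfloor s/\gamma\rfloor$.*

It suffices to show that $\mathcal W_{s-\eta'}\subseteq\mathcal W_s'\subseteq\mathcal W_{s-\eta}$ for all $s$ and all $\eta<\eta'\le1$. The height is then $\lfloor s/\gamma\rfloor$ for all $\eta$ near $\gamma$, and Lemmas 13 and 14 apply.

Let $\rho\in\mathcal W_{s-\eta'}$, and obtain $\rho_j\in\mathcal W_s$ by flipping qubit $j$ with probability $\eta'$. Then $\rho_j$ converges to $\rho$. Take a block of $N$ sites, far enough along the chain. For $j$ in the block, $\rho_j$ passes the test "$j$ is the only excited site of the block" with probability above $\eta$. These tests are orthogonal projections, so every neighbourhood of $\rho$ in $\mathcal W_s$ has capacity at least $N$. This proves the first inclusion.

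A member of $\mathcal W_s\setminus\mathcal W_{s-\eta}$ has a neighbourhood $U$ in $\mathcal W_s$ on which $\sum_{j>m}\rho(P_j)\le\eta_0$, for some $m$ and some $\eta_0<\eta$. Let $\sigma$ be the trace on the first $m$ qubits, tensored with the state in which all other qubits are 0. For a local test $T$, let $P$ be the projection onto the value 0 at all sites beyond $m$ on which $T$ acts. For $\rho\in U$,
$$\sqrt{\rho(T)}\le\sqrt{\rho(PTP)}+\sqrt{\rho(1-P)}\le\sqrt{\sigma(T)}+\sqrt{\eta_0}.$$
By continuity, the outer inequality holds for all tests. So $\sigma$ is bounded away from zero on $\mathcal T(U)$, and $U$ has finite capacity. This proves the second inclusion.

For compact classes, VC-dimension also characterizes identification in the limit. For commutative $\mathcal A$, the equivalence of (a) and (d) below goes back to Rosenthal [23].

**Proposition 20.** *Suppose that $\mathcal D$ is countable and rich, and that $\mathcal W$ is compact. The following are equivalent.*

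- *(a) $\mathrm{VC}_\gamma(\mathcal W)$ is defined for all $\gamma$.*
- *(b) $\mathrm{PC}_\gamma(\mathcal W)$ is defined for all $\gamma$.*
- *(c) For all $\gamma$, some identifier succeeds with precision $\gamma$.*
- *(d) $\mathcal W$ is separable in norm.*

*In that case, the ordinal in Proposition 15 is a mind change bound for precision $\gamma$.*

*Proof.* Proposition 15 shows that (a) implies (b).

Assume (b). For nonempty $U\subseteq\mathcal W$, let $h_U(E)$ be the supremum of the $r$ such that the low side of $(E,r)$ in $U$ has complexity below $\mathrm{PC}_\gamma(U)$. The identifier starts with $U=\mathcal W$ and outputs $h_U$. Whenever the set of worlds consistent with the statements seen has smaller complexity than $U$, it replaces $U$ by that set. So $\mathrm{PC}_\gamma(\mathcal W)$ is a mind change bound.

Let $U$ be the last set used on an environment for $\rho$. For $r<h_U(E)$, the low side of $(E,r)$ has smaller complexity than $U$. For $r>h_U(E)$, the low side has the same complexity as $U$, so the high side has smaller complexity. If $\rho(E)<h_U(E)$ or $\rho(E)>h_U(E)+\gamma$, some statement would therefore force another replacement. This proves (c) and the last claim.

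An identifier has countably many outputs. So by (1), (c) implies that for every $\gamma$, $\mathcal W$ is a countable union of sets of norm diameter at most $4\gamma$. This gives (d).

Finally, if $\mathrm{VC}_\gamma(\mathcal W)$ is undefined, there is an infinite strictly increasing chain of shattered sets. By compactness, every pattern on their union is realized in $\mathcal W$ with weak inequalities. This gives uncountably many worlds at mutual distance at least $\gamma$, so (d) fails. ∎

We turn to regret. Proposition 18 shows that at small scales the two dimensions can differ by a power of the scale. One might expect the rates $R_n$ and $S_n$ to differ by a power of $n$, but they do not. To prove this we use tests of many sizes at once. Put $M_k=2^{4^k}$. The first lemma refines Lemma 10.

**Lemma 21.** *Let $Z$ be a signed sum of length $m\le4^K$, and let $\rho$ be a state depending on the signs. There are tests $T_1,\ldots,T_K$, depending on the signs, with $\|\mathbb ET_k\|\le1/M_k$ and*
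$$\mathbb E\rho(Z)\le C\sqrt m\,\Big(1+\sum_{k=1}^K2^k\,\mathbb E\rho(T_k)\Big).$$

*Proof.* Let $a_k\ge0$ be the supremum of $\mathbb E\rho(T)-M_k\|\mathbb ET\|$ over all tests $T$ depending on the signs. Choose $T_k$ achieving at least $a_k/2$, with $T_k=0$ if $a_k=0$. Then $\|\mathbb ET_k\|\le1/M_k$ and $\mathbb E\rho(T_k)\ge a_k/2$.

The norm of $\mathbb ET$ is the maximum of $\sigma(\mathbb ET)$ over the compact convex set of states $\sigma$. By the minimax theorem [24], some state $\sigma_k$ satisfies $\mathbb E\|(\rho-M_k\sigma_k)_+\|=a_k$. By (B1), write $\rho^{1/2}=X_k+Y_k$ with $X_kX_k^*\le M_k\sigma_k$ and $\mathbb E\|Y_k\|_2^2\le a_k$. Put $X_0=0$, $Y_0=\rho^{1/2}$, $a_0=1$ and $\sigma_0=0$. Then
$$\rho(Z)=\langle Y_K,ZY_K\rangle+\sum_{k=1}^K\big(\langle Y_{k-1},ZY_{k-1}\rangle-\langle Y_k,ZY_k\rangle\big).$$
The first term has mean at most $ma_K\le2^K\sqrt m\,a_K$.

The difference $V=Y_{k-1}-Y_k=X_k-X_{k-1}$ satisfies $VV^*\le2M_k(\sigma_k+\sigma_{k-1})$. By Lemma 9 with $p=4^k$, the $k$th summand has mean at most $3\cdot2^k\sqrt m\,(2a_{k-1}+2a_k)^{1-1/p}$. Now $x^{1-1/p}\le ex+e^{1-p}$ for all $x\ge0$, as one sees by comparing $x$ with $e^{-p}$. Summing over $k$ proves the lemma. ∎

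The second lemma refines Lemma 11. It uses a tree of random codes and a greedy descent, in the spirit of the classical lower bounds for Gaussian processes [25].

**Lemma 22.** *Suppose that $\mathcal D$ is rich, $\mathcal W$ is convex, and $4^{K-1}\le n$. Let $\mathcal G_0\subseteq\cdots\subseteq\mathcal G_K$ be a filtration of a finite probability space, with $\mathcal G_0$ trivial. Let $\rho$ be a random member of $\mathcal W$. For $1\le k\le K$, let $T_k$ be a $\mathcal G_k$-measurable test with $\|\mathbb E[T_k\mid\mathcal G_{k-1}]\|\le1/M_k$. Then*
$$\sqrt n\,\sum_{k=1}^K2^k\,\mathbb E\rho(T_k)\le C\,(R_n+\sqrt n).$$

*Proof.* By convexity we may replace $\rho$ by $\mathbb E[\rho\mid\mathcal G_K]$. Take a tree of depth $K$ in which each node of depth $k-1$ has $N_k=2^{4^{k-1}}$ children. It has at most $M_k^{1/3}$ nodes of depth $k$. Label the root with the whole space. Label each node of depth $k$, independently, with an atom of $\mathcal G_k$ drawn conditionally on the label of its parent. The labels determine a test $T_v$ at each nonroot node $v$, and a world $\rho_\ell$ at each leaf $\ell$.

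Order the nonroot nodes so that deeper nodes come first, and let $A_v$ be the sum of the tests at the nodes that precede $v$. With $f(x)=x/(1+x)$, put
$$\Lambda_v=f(A_v+T_v)-f(A_v).$$
Then $\Lambda_v\ge0$ by operator monotonicity, and $\sum_v\Lambda_v\le1$.

Fix a leaf $\ell$, with branch $v_1,\ldots,v_K$. Put $B_k=\sum_{j\ge k}T_{v_j}$, $B_{K+1}=0$ and $\kappa_k=\sum_{j\ge k}M_j^{-2/3}$. Given the labels on the branch, a test at depth $j$ off the branch has conditional mean at most $1/M_j$. So $A_{v_k}$ has conditional mean at most $B_{k+1}+\kappa_k$. By concavity and monotonicity, $f(A_{v_k})$ has conditional mean at most $f(B_{k+1})+\kappa_k$. Also $A_{v_k}+T_{v_k}\ge B_k$. Writing $u_k=\mathbb E\rho_\ell(f(B_k))$, we get
$$\mathbb E\rho_\ell(\Lambda_{v_k})\ge u_k-u_{k+1}-\kappa_k.$$
Moreover $u_k\ge\mathbb E\rho(T_k)/2$, because $f(B_k)\ge f(T_{v_k})\ge T_{v_k}/2$ and the labels on the branch have the original law. Summation by parts yields
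$$\sum_k2^k\,\mathbb E\rho_\ell(\Lambda_{v_k})\ge\tfrac14\sum_k2^k\,\mathbb E\rho(T_k)-C.\tag{2}$$

Now give each nonroot node an independent uniform vector $s(v)\in\{\pm1\}^n$, and put $F_t=\sum_vs_t(v)\Lambda_v$. Each $(1+F_t)/2$ is a test. Draw fresh signs $\epsilon_1,\ldots,\epsilon_n$. The scores $g_v=\sum_t\epsilon_ts_t(v)$ are independent sums of $n$ uniform signs, and are independent of the labels. Choose a leaf $\ell$ by always descending to a child of largest score, breaking ties at random. The $F_t$ do not depend on the fresh signs, so
$$2R_n\ge\mathbb E\sum_t\epsilon_t\rho_\ell(F_t)=\mathbb E\sum_vg_v\,\rho_\ell(\Lambda_v).$$

Let $\mu_k$ be the expected maximum of $N_k$ scores. As $2\le N_k\le2^n$, the standard binomial estimates give $c\,2^k\sqrt n\le\mu_k\le\sqrt{2n\ln N_k}$. Condition on $\ell$. By symmetry, the score of $v_k$ has mean $\mu_k$, the score of each of its siblings has mean $-\mu_k/(N_k-1)\ge-2\sqrt n$, and all other scores have mean zero. The labels keep their law and remain independent of the scores.

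Since $\sum_v\rho_\ell(\Lambda_v)\le1$, the siblings together contribute at least $-2\sqrt n$. The branch contributes at least $c\sqrt n$ times the left side of (2). The lemma follows. ∎

**Proposition 23.** *For every paradigm with $\mathcal D$ rich and every $n\ge2$,*
$$R_n\le S_n\le C\sqrt{\ln n}\,(R_n+\sqrt n).$$

*Proof.* Neither complexity changes if $\mathcal W$ is replaced by its convex hull. Fix tests $E_t$ depending on earlier signs, and a world $\rho$ depending on all $n$ signs. We must bound $\mathbb E\sum_t\epsilon_t\rho(E_t)$.

Put $K=\lceil\log_4n\rceil$, and cut the rounds into $K$ consecutive blocks of length at most $m=\lceil n/K\rceil$. Let $\mathcal F_i$ be generated by the signs of the first $i$ blocks, and let $Z_i$ be the sum of the $\epsilon_tE_t$ over block $i$. On each atom of $\mathcal F_{i-1}$, apply Lemma 21 to $Z_i$ and $\mathbb E[\rho\mid\mathcal F_i]$. This gives $\mathcal F_i$-measurable tests $T_{i,k}$ with $\|\mathbb E[T_{i,k}\mid\mathcal F_{i-1}]\|\le1/M_k$ and
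$$\sum_i\mathbb E\rho(Z_i)\le C\sqrt m\,\Big(K+\sum_{i,k}2^k\,\mathbb E\rho(T_{i,k})\Big).$$

Split the pairs $(i,k)$ into the $2K-1$ diagonals $i=k+j$. Apply Lemma 22 to each diagonal, with $T_k=T_{k+j,k}$ and $\mathcal G_k=\mathcal F_{k+j}$ for $k\ge1$. Here tests with an index out of range are zero, and $\mathcal F_i$ is trivial for $i\le0$ and equal to $\mathcal F_K$ for $i\ge K$. The double sum is then at most $CK(R_n+\sqrt n)/\sqrt n$. Since $m\le2n/K$, the total is at most $C\sqrt K\,(R_n+\sqrt n)$. ∎

If two worlds differ by $\Delta$ on some datum, repeating that datum shows that $R_n\ge c\Delta\sqrt n$. So $S_n=O(\sqrt{\ln n}\,R_n)$ for every fixed class with more than one world.

## 5 Conclusion

When all events or all measurements are possible data, the VC-dimension of a class of probabilistic or quantum worlds determines how hard it is to predict. After an arbitrarily small change of scale, the freedom to choose questions adaptively adds nothing to the limit part of the ordinal. Its worst effect on the finite part is known up to a constant factor. For compact classes the same ordinal characterizes identification in the limit, and the adversarial and statistical Rademacher rates agree up to a factor of order $\sqrt{\log n}$. The predictors and the shattered data were obtained with no limit on resources. It remains to be seen how much of this persists when they have to be computable, or given by small circuits.
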